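\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\erm}{\widehat w^{\mathrm{ERM}}_N}
\newcommand{\alg}{\widehat w_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Sample Size at Which a Single Pass Competes with the\\ Empirical Risk Minimizer on Every Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

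\begin{abstract}
Frostig, Ge, Kakade and Sidford asked for a streaming algorithm that is as accurate as the empirical risk minimizer (ERM) on every problem. Their guarantee needs self-concordance and a kurtosis bound, and the sample size at which it takes effect can be arbitrarily large among problems with the same condition number $\kappa$. We assume only that the losses are smooth and convex, that their mean is strongly convex, and that the gradient noise has finite variance. We prove the following.
\begin{enumerate}
\item One pass over $N$ samples, in linear time and with $O(1)$ stored vectors, achieves $1+O(\sqrt{\kappa^3\log N/N})$ times the actual excess risk of the ERM on $N$ samples, once $N\gtrsim\kappa^2$. No other feature of the problem enters this factor.
\item The initial error contributes an additive term that decays as any prescribed power of $N$.
\item No single-pass first-order method improves this factor by more than a constant when $N\ge\kappa^{5/2}$, even with unlimited memory.
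\end{enumerate}
Hence $\Theta(\kappa^3\log\kappa)$ samples are necessary and sufficient for a single pass to compete with the ERM on every problem.
\end{abstract}

\section{Introduction}

Let $\D$ be a distribution over convex functions on $\R^d$. We study the problem
\begin{equation}
\min_{w\in\R^d}P(w),\qquad P(w)=\E_{\psi\sim\D}[\psi(w)],
\end{equation}
given independent samples $\psi_1,\dots,\psi_N$ from $\D$. Write $w_*$ for the minimizer and $\err(w)=P(w)-P(w_*)$ for the \emph{error}, or excess risk. The standard against which estimators are measured is the empirical risk minimizer
\begin{equation}\label{eq:erm}
\erm\in\argmin_{w\in\R^d}\widehat P_N(w),\qquad \widehat P_N=\frac1N\sum_{i=1}^N\psi_i .
\end{equation}
Computing it generally means keeping the sample. \citet{frostig} proposed judging a streaming estimator $\alg$ by its \emph{competitive ratio}, which we write as
\begin{equation}\label{eq:ratio}
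\E\err(\alg)\,\big/\,\E\err(\erm).
\end{equation}
They asked that it approach $1$ on every problem, at a quantified rate.

Their answer compares both errors with $\sigma^2/N$, where $\sigma^2=\frac12\E\|\nabla\psi(w_*)\|_{H^{-1}}^2$ and $H=\nabla^2P(w_*)$. Suppose the losses are $L$-smooth, $P$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The error bound for their algorithm, Streaming SVRG, then has leading term about $\alpha\sigma^2/N$, where $\alpha$ can be as large as $\kappa$. To remove $\alpha$ they assume $M$-self-concordance and kurtosis at most $C_4$, and take $N\gtrsim(M\sigma+1)^2\max\{\kappa^2,C_4\}$. To show that the ERM does no better, they further assume that the losses have locally Lipschitz Hessians and bounded gradients at $w_*$.

Conditions of this kind are unavoidable in a comparison with $\sigma^2/N$. Take $\psi(w)=P(w)+\xi w$ on $\R$, with $\xi$ standard Gaussian, $P''=L$ on a very short interval around $w_*$, and $P''=\mu$ elsewhere. For any given $N$, the error of the ERM tends to $\kappa\sigma^2/N$ as the interval shrinks. Exchanging $L$ and $\mu$ gives $\sigma^2/(\kappa N)$. We therefore study \eqref{eq:ratio} directly. Is there a sample size, depending only on $\kappa$, beyond which it is close to $1$ on every problem? If so, how large is it?

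\subsection{This work}

We show that there is, and that it is of order $\kappa^3\log\kappa$. The proof has three parts.
\begin{enumerate}
\item We give a variant of Streaming SVRG that tracks the minimizer of $P$ after $P$ is tilted by the average gradient noise at $w_*$ (Theorem~\ref{thm:alg}).
\item We prove that no ERM has appreciably smaller error than this tilted minimizer (Theorem~\ref{thm:erm}). The bound holds in every dimension and for every tie-breaking rule, although $\widehat P_N$ need not be strongly convex and the ERM need not be stable.
\item We construct problems on which every single-pass first-order method loses a factor of order $\sqrt{\kappa^3\log(N/\kappa^2)/N}$ to the ERM (Theorem~\ref{thm:lower}).
\end{enumerate}
On more regular problems the same algorithm becomes competitive sooner. For least squares a constant multiple of $\kappa$ samples is enough.

\subsection{Related work}

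\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.5cm}|p{3cm}|p{3.5cm}|p{4.3cm}|}
\hline
Analysis & Error matched & Additional assumptions & Required sample size\\ \hline\hline
\citet{frostig} & $\alpha\sigma^2/N$ & Hessian exists & depends on $\kappa$\\ \hline
\citet{frostig} & $\sigma^2/N$ & self-concordance, kurtosis & depends on $\kappa$, $M\sigma$, $C_4$\\ \hline
\citet{li} & $\sigma^2/N$ & Hessian regularity, higher moments & depends on these assumptions\\ \hline
This work & $\E\err(\erm)$ & none & $\kappa^3\log\kappa$, which is optimal\\ \hline
\end{tabular}
\caption{Finite-sample guarantees for streaming algorithms on general smooth, strongly convex problems. Terms involving the initial error are omitted.}
\label{tab}
\end{table}

\paragraph{Stochastic approximation.}
Averaged stochastic gradient descent is asymptotically efficient \citep{polyak}. Finite-sample bounds with the efficient leading term were given by \citet{bach} and \citet{gadat}. Smaller remainders are known for ROOT-SGD \citep{li} and for Richardson--Romberg extrapolation \citep{sheshukova}. \citet{jiang} match the local minimax risk up to a constant factor, with improved sample size requirements, assuming a Lipschitz Hessian. All of these results compare the error with its asymptotic value, so they need control of the Hessian near $w_*$; see Table~\ref{tab}. Accelerated methods are known for least squares \citep{jain} and for generalized linear prediction \citep{chen}. The latter paper also shows that a statistical term of order $\alpha\sigma^2/N$ is unavoidable in the worst case.

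\paragraph{Empirical risk minimization.}
Linearly tilted problems govern the asymptotics of stochastic optimization \citep{duchi}. \citet{khamaru} uses them as a finite-sample benchmark for a variance-reduced method, up to constant and logarithmic factors. Relating this benchmark to the ERM at finite $N$ is delicate, since in high dimension an ERM can behave very differently from the population minimizer \citep{feldman}. Our argument uses a leave-two-out cancellation familiar from algorithmic stability \citep{feldmanvondrak}. We apply it to auxiliary test points, because the ERM itself may be unstable.

\paragraph{Comparison to related work.}
The closest earlier work is \citet{frostig}. We know of no earlier bound on \eqref{eq:ratio} that tends to $1$ uniformly over the problems with a given $\kappa$, and of no matching lower bound. Several of our tools are borrowed. The inner loop is that of SVRG \citep{johnson}, as used by \citet{frostig}. The recursive gradient estimate is a batched form of the one in ROOT-SGD, which is related to SARAH \citep{nguyen}. The lower bound uses the sphere-packing argument of \citet{shannon}, random rotations as in \citet{woodworth}, and the smoothing of \citet{lasry}. It also records the sample in auxiliary coordinates, a device used for generalization lower bounds by \citet{schliserman}.

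\subsection{Organization}
Section~\ref{sec:main} states the algorithm and the main results, and Section~\ref{sec:app} applies them to common losses. Sections~\ref{sec:alg}, \ref{sec:erm} and~\ref{sec:lower} prove the three theorems. The Appendix derives the corollaries.

\section{Main results}\label{sec:main}

We state our results as corollaries of the theorems proved later. The letters $C,c$ denote positive universal constants that may change from line to line, and $\|x\|_A^2=x^\top Ax$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
Almost surely, $\psi$ is convex and has an $L$-Lipschitz gradient on $\R^d$. The objective $P$ is $\mu$-strongly convex, and $\E\|\nabla\psi(w_*)\|_2^2<\infty$. We set $\kappa=L/\mu$.
\end{assumption}

This is the basic setting of \citet{frostig}, without twice differentiability. In statements that involve $\erm$, we suppose that the minimum in \eqref{eq:erm} is attained almost surely. Any measurable choice of minimizer is allowed, even one that depends on $\D$.

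\subsection{Algorithm}

Algorithm~\ref{alg} differs from Streaming SVRG in two ways. It carries its gradient estimate from stage to stage, so that almost no samples are discarded. Its batch sizes also shrink after they grow, so that the final stages make only small corrections. Given an integer $W\ge0$, the number of warm-up stages, set
\begin{equation}\label{eq:params}
\begin{gathered}
\eta=2^{-9},\quad m=\lceil2^{17}\kappa\rceil,\quad h=\lfloor\log_2(N/m)\rfloor-2,\quad J=2h,\quad N'=N-2m(W+h),\\
k_j=\big\lfloor N'\,2^{\min\{j,\,J+1-j\}-h-2}\big\rfloor\quad(1\le j\le J).
\end{gathered}
\end{equation}
Throughout, we write $\Lambda=W+\log(N/\kappa)$.

\begin{algorithm}[t]
\caption{Tapered Streaming SVRG}\label{alg}
\begin{algorithmic}
\STATE \textbf{Subroutine} $\textsc{Inner}(x,v)$: set $y_0=x$. For $t=0,\dots,m-1$, read the next sample $\psi$ and set
\[
y_{t+1}=y_t-\frac\eta L\big(\nabla\psi(y_t)-\nabla\psi(x)+v\big).
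\]
Return the average of $y_0,\dots,y_{m-1}$.
\medskip
\STATE \textbf{Input:} starting point $w_0$ and the parameters \eqref{eq:params}. Set $w\gets w_0$.
\FOR{$W$ warm-up stages}
\STATE Let $v$ be the average gradient at $w$ of the next $m$ samples, and set $w\gets\textsc{Inner}(w,v)$.
\ENDFOR
\STATE Set $w_1=w$, $n_0=0$, $v_0=0$.
\FOR{$j=1,\dots,J$}
\STATE Let $f_j$ be the average of the next $k_j$ samples, and set $n_j=n_{j-1}+k_j$ and
\begin{equation}\label{eq:v}
v_j=\nabla f_j(w_j)+\frac{n_{j-1}}{n_j}\big(v_{j-1}-\nabla f_j(w_{j-1})\big).
\end{equation}
\STATE Set $w_{j+1}=\textsc{Inner}(w_j,v_j)$.
\ENDFOR
\STATE \textbf{Output:} $\alg=w_{J+1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Implementation and parallelization]
The algorithm reads at most $N$ samples, evaluates at most two gradients of each, and stores $O(1)$ vectors. The gradients within a batch can be computed in parallel, which leaves $O(\kappa\Lambda)$ sequential rounds. The schedule requires $N$ in advance. We have made no effort to obtain small constants.
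\end{remark}

\subsection{Competing with the ERM}

\begin{corollary}[Uniform competitive ratio]\label{cor:main}
Suppose Assumption~\ref{ass} holds and $N\ge C\kappa(\kappa+W)$. Then
\[
\E\err(\alg)\le\Big(1+C\sqrt{\frac{\kappa^3\Lambda}{N}}\,\Big)\,\E\err(\erm)+e^{-W}\err(w_0).
\]
\end{corollary}

The choice $W=\lceil p\log N\rceil$ divides the initial error by $N^p$. The choice $W=\lceil\log^2N\rceil$ makes its decay super-polynomial, while the leading factor still tends to $1$.

The next corollary covers the two settings of \citet{frostig}, with no change to the algorithm.

\begin{corollary}[More regular problems]\label{cor:alpha}
Suppose Assumption~\ref{ass} holds, $P$ is twice differentiable, $H\preceq\alpha\nabla^2P(w)$ for all $w$, and $N\ge C\kappa(1+W)$.
\begin{enumerate}
\item We have
\[
\E\err(\alg)\le\min\Big\{\E\err(\erm),\frac{\alpha\sigma^2}N\Big\}+C\sqrt{\frac{\kappa\Lambda}N}\,\frac{\alpha\sigma^2}N+e^{-W}\err(w_0).
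\]
\item Suppose also that $\E\|\nabla\psi(w_*)\|_{H^{-1}}^4\le C_4(2\sigma^2)^2$ and that, for all $w$,
\begin{equation}\label{eq:sc}
P(w_*)\ge P(w)+\ip{\nabla P(w)}{w_*-w}+\frac{\|w-w_*\|_H^2}{2(1+M\|w-w_*\|_H)^2}.
\end{equation}
Let $K=\alpha\kappa\Lambda+\alpha^2M^2\sigma^2$. If $N\ge\max\{K,C_4\}$, then
\[
\E\err(\alg)\le\big(1+C\sqrt{K/N}\big)\frac{\sigma^2}N+e^{-W}\err(w_0).
\]
\end{enumerate}
\end{corollary}

Condition \eqref{eq:sc} is the weak form of self-concordance used by \citet{frostig}. One may always take $\alpha\le\kappa$.

\subsection{Optimality}

\begin{definition}
A \emph{$q$-query single-pass algorithm} receives the samples one at a time. It may evaluate the current sample and its gradient at $q$ adaptively chosen points, and it cannot return to an earlier sample. It may be randomized, and its memory and computation are unrestricted.
\end{definition}

Fix $p\ge1$. Let $\Gamma_*(\kappa,N)$ be the infimum of all $\Gamma\ge1$ for which there are a finite $q$ and a $q$-query single-pass algorithm satisfying
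\[
\E\err(\alg)\le\Gamma\,\E\err(\erm)+N^{-p}\err(w_0)
\]
on every problem, of any dimension, that obeys Assumption~\ref{ass} with condition number $\kappa$. The algorithm is given $\mu$, $L$, $N$ and $w_0$.

\begin{corollary}[The optimal ratio]\label{cor:opt}
If $\kappa$ exceeds a constant depending only on $p$, and $N\ge\kappa^{5/2}$, then
\[
\max\Big\{1,\;c\sqrt{\frac{\kappa^3\log N}N}\Big\}\le\Gamma_*(\kappa,N)\le1+C\sqrt{\frac{p\,\kappa^3\log N}N}.
\]
In this range, $\Gamma_*\to1$ if $N/(\kappa^3\log\kappa)\to\infty$, and $\Gamma_*\to\infty$ if $N/(\kappa^3\log\kappa)\to0$.
\end{corollary}

This determines $\Gamma_*$ and the threshold up to constant factors. We do not claim that the rate at which $\Gamma_*-1$ vanishes beyond the threshold is sharp.

\section{Applications}\label{sec:app}

Let $\psi(w)=\ell(w^\top X,Y)+\frac\lambda2\|w\|_2^2$, where $\|X\|_2^2\le L_0$ and $\ell$ is convex with a $1$-Lipschitz derivative in its first argument. We suppose $\E\,\ell'(0,Y)^2<\infty$ and take $L=L_0+\lambda$. No statistical model is assumed.

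\subsection{Linear least-squares regression}
For $\ell(a,y)=\frac12(a-y)^2$, take $\mu=\lambda+\lambda_{\min}(\E XX^\top)$, assumed positive. Here $\alpha=1$, and the quantity $R_N$ in \eqref{eq:RN} below equals $\sigma^2/N$. For $N\ge C\kappa(1+W)$, Theorem~\ref{thm:erm} with $G=H$ gives $\E\err(\erm)\ge\sigma^2/(2N)$. Corollary~\ref{cor:alpha} then gives
\[
\E\err(\alg)\le\big(1+C\sqrt{\kappa\Lambda/N}\big)\,\E\err(\erm)+e^{-W}\err(w_0).
\]
This comparison involves neither the dimension nor a fourth moment of the noise.

\subsection{Logistic, Huber and squared hinge losses}
For $\lambda>0$, Corollary~\ref{cor:main} applies to all three losses with $\kappa=1+L_0/\lambda$. With the Huber or squared hinge loss and discrete data, $P$ may have no Hessian at $w_*$. Then $\sigma^2$ is undefined, but our guarantee is unaffected.

\section{Analysis of Tapered Streaming SVRG}\label{sec:alg}

Assumption~\ref{ass} is in force in this section and the next. Let
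\[
D(x,y)=P(x)-P(y)-\ip{\nabla P(y)}{x-y}.
\]
Fix any symmetric matrix $G$ such that
\begin{equation}\label{eq:G}
G\succeq\tfrac\mu2I\qquad\text{and}\qquad D(x,y)\ge\tfrac12\|x-y\|_G^2\quad\text{for all }x,y.
\end{equation}
The main example is $G=\mu I$; the algorithm does not use $G$. Write $\|x\|=\|x\|_G$ and $\|g\|_*=\|g\|_{G^{-1}}$. Split each gradient as
\[
\nabla\psi_i(w)=\nabla P(w)+\xi_i+\eps_i(w),\qquad \xi_i=\nabla\psi_i(w_*).
\]
For fixed $w$, both $\xi_i$ and $\eps_i(w)$ have mean zero, and $\eps_i(w_*)=0$. Put $s^2=\E\|\xi_1\|_*^2$ and $\bar\xi=\frac1N\sum_{i\le N}\xi_i$. Define the \emph{tilted minimizer} and our benchmark by
\begin{equation}\label{eq:RN}
u(z)=\argmin_w\{P(w)+\ip zw\},\qquad R_N=\E\,\err(u(\bar\xi)).
\end{equation}
Then $u(0)=w_*$ and $\nabla P(u(z))=-z$, so for all $w$ and $z$,
\begin{equation}\label{eq:expand}
\err(w)=\err(u(z))-\ip z{w-u(z)}+D(w,u(z)).
\end{equation}

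\subsection{Common lemmas}

The divergence $D$ has no triangle inequality, so we also use
\[
\rho(x,y)=\max\Big\{\Big(\frac1{2L}\E_\psi\|\nabla\psi(x)-\nabla\psi(y)\|_2^2\Big)^{1/2},\ \sqrt{\mu/2}\,\|x-y\|_2\Big\}.
\]
This is a metric, being the maximum of a pseudometric and a metric.

\begin{lemma}\label{lem:basic}
For all fixed $x,y,z,z'$:
\begin{enumerate}
\item[(a)] $\|u(z)-u(z')\|\le\|z-z'\|_*$ and $D(u(z),u(z'))\le\frac12\|z-z'\|_*^2$;
\item[(b)] $\rho(x,y)^2\le D(x,y)$ and $\E\|\eps_i(x)-\eps_i(y)\|_*^2\le4\kappa\rho(x,y)^2$;
\item[(c)] $D(x,u(z'))\le2D(x,u(z))+\|z-z'\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u(z)$ and $u'=u(z')$. We have $D(u,u')+D(u',u)=\ip{z'-z}{u-u'}$, and each divergence is at least $\frac12\|u-u'\|^2$. This gives (a).

A convex function $f$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|_2^2\le2L\big(f(x)-f(y)-\ip{\nabla f(y)}{x-y}\big)
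\end{equation}
\citep[Theorem 2.1.5]{nesterov}. Averaging over $f=\psi$ and using strong convexity gives $\rho^2\le D$. The vector $\eps_i(x)-\eps_i(y)$ is the centered version of $\nabla\psi_i(x)-\nabla\psi_i(y)$, and $\|g\|_*^2\le2\|g\|_2^2/\mu$. This gives (b).

For (c), use $D(x,u')=D(x,u)+D(u,u')+\ip{z'-z}{x-u}$. The last term is at most $\frac12\|z-z'\|_*^2+D(x,u)$.
\end{proof}

The next lemma is the SVRG contraction of \citet{johnson}, applied to a tilted objective.

\begin{lemma}\label{lem:inner}
Fix $x$ and $v$, and let $u=u(v-\nabla P(x))$. Then $x^+=\textsc{Inner}(x,v)$ satisfies $\E D(x^+,u)\le\rho(x,u)^2/64$.
\end{lemma}

\begin{proof}
Since $v=\nabla P(x)-\nabla P(u)$, the search direction
\[
g_t=[\nabla\psi(y_t)-\nabla\psi(u)]-[\nabla\psi(x)-\nabla\psi(u)-v]
\]
has conditional mean $\nabla P(y_t)-\nabla P(u)$. The inner product of this mean with $y_t-u$ is at least $D(y_t,u)$. The second bracket is centered, so the conditional mean of $\|g_t\|_2^2$ is at most $4LD(y_t,u)+4L\rho(x,u)^2$. As $2\eta-4\eta^2\ge\eta$,
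\[
\E\|y_{t+1}-u\|_2^2\le\E\|y_t-u\|_2^2-\frac\eta L\E D(y_t,u)+\frac{4\eta^2}L\rho(x,u)^2.
\]
Sum over $t$, and use $\|x-u\|_2^2\le2\rho(x,u)^2/\mu$ and the convexity of $D(\cdot,u)$. We get $\E D(x^+,u)\le(\frac{2\kappa}{\eta m}+4\eta)\rho(x,u)^2$, and the factor is at most $1/64$.
\end{proof}

\subsection{Progress of the algorithm}

\begin{theorem}\label{thm:alg}
If $N\ge C\kappa(1+W)$, then Algorithm~\ref{alg} reads at most $N$ samples, and
\begin{align}
\E D(\alg,u(\bar\xi))&\le\frac C{N^2}\big(\kappa\Lambda s^2+\kappa^2\,16^{-W}\err(w_0)\big),\label{eq:track}\\
\E\err(\alg)&\le R_N+C\sqrt{\frac{\kappa\Lambda}N}\,\frac{s^2}N+e^{-W}\err(w_0).\label{eq:algrisk}
\end{align}
\end{theorem}

\begin{proof}
For random points write $\dd(x,y)=(\E\rho(x,y)^2)^{1/2}$, and for random gradients write $|z|=(\E\|z\|_*^2)^{1/2}$. Both obey the triangle inequality, and $\dd(u(z),u(z'))\le|z-z'|$ by Lemma~\ref{lem:basic}.

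\emph{The schedule.} The hypothesis makes $\kappa\Lambda/N$ smaller than any prescribed constant, so $h\ge1$ and $N'\ge N/2$. Since $N/(8m)<2^h\le N/(4m)$, we have $k_j\ge m2^{\min\{j,J+1-j\}-1}$ and
\begin{equation}\label{eq:sched}
k_1=k_J\le4m,\qquad k_j/3\le k_{j+1}\le3k_j,\qquad n_{j+1}\le4n_j,\qquad\sum_j\kappa/k_j\le1.
\end{equation}
Before rounding, the batch sizes sum to $N'(1-2^{-h})$. So the algorithm reads $2mW+mJ+n_J\le N$ samples, and $N-n_J\le C\kappa\Lambda\le N/2$.

\emph{Warm-up.} Consider a warm-up stage from $w$ to $w^+$, and let $z=v-\nabla P(w)$. Then $|z|\le s/\sqrt m+\sqrt{4\kappa/m}\,\dd(w,w_*)$. By Lemma~\ref{lem:inner},
\[
\dd(w^+,w_*)\le\tfrac18\dd(w,u(z))+|z|\le\tfrac18\dd(w,w_*)+\tfrac98|z|\le\tfrac14\dd(w,w_*)+\tfrac98s/\sqrt m.
\]
Hence
\begin{equation}\label{eq:warm}
\dd(w_1,w_*)\le4^{-W}\sqrt{\err(w_0)}+\tfrac32s/\sqrt m.
\end{equation}

\emph{Main stages.} Let $z_j=v_j-\nabla P(w_j)$, and let $\bar\xi_j$ be the average of the $\xi_i$ over the first $j$ batches. By \eqref{eq:v}, $z_j=\bar\xi_j+Z_j/n_j$, where $Z_0=0$ and
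\[
Z_j-Z_{j-1}=\frac1{k_j}\sum_{i\in\text{batch }j}\Big[k_j\eps_i(w_j)+n_{j-1}\big(\eps_i(w_j)-\eps_i(w_{j-1})\big)\Big].
\]
The points $w_{j-1}$ and $w_j$ are determined before batch $j$ is read. So $Z_j$ is a martingale, $V_j=|Z_j|^2$ is nondecreasing, and by Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:V}
V_{j+1}-V_j\le\frac{8\kappa}{k_{j+1}}\Big(k_{j+1}^2\,\dd(w_{j+1},w_*)^2+n_j^2\,\dd(w_{j+1},w_j)^2\Big).
\end{equation}

Let $e_j=n_j\dd(w_j,u(z_j))$. Lemma~\ref{lem:inner} gives $\dd(w_{j+1},u(z_j))\le e_j/(8n_j)$. For $j\ge2$ we have $|\bar\xi_j-\bar\xi_{j-1}|^2=s^2(1/n_{j-1}-1/n_j)\le4s^2k_j/n_j^2$, and therefore
\[
e_j\le\frac{n_j}{8n_{j-1}}e_{j-1}+n_j|z_j-z_{j-1}|\le\tfrac12e_{j-1}+2s\sqrt{k_j}+5\sqrt{V_j}.
\]
Since $k_{j-l}\le3^lk_j$ and $\sqrt3/2<1$, unrolling gives
\begin{equation}\label{eq:e}
e_j\le e_1+15s\sqrt{k_j}+10\sqrt{V_j}.
\end{equation}
The triangle inequality through $u(z_j)$ and \eqref{eq:sched} give
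\[
n_j\dd(w_{j+1},w_j)\le\tfrac98e_j,\qquad k_{j+1}\dd(w_{j+1},w_*)\le3\big(e_j+s\sqrt{k_j}+\sqrt{V_j}\big).
\]
Substituting these and \eqref{eq:e} into \eqref{eq:V},
\[
V_{j+1}+e_1^2\le\Big(1+\frac{C\kappa}{k_j}\Big)(V_j+e_1^2)+C\kappa s^2.
\]
By \eqref{eq:sched} the product of the factors $1+C\kappa/k_j$ is bounded by a constant. So $V_J\le C(V_1+e_1^2+\kappa s^2J)$.

For the first stage, $V_1\le4\kappa k_1\dd(w_1,w_*)^2$ and $e_1\le k_1\dd(w_1,w_*)+s\sqrt{k_1}+\sqrt{V_1}$. Using \eqref{eq:warm}, \eqref{eq:e} and $k_1=k_J\le4m$, we conclude that
\[
V_J+e_J^2\le C\big(\kappa\Lambda s^2+\kappa^2\,16^{-W}\err(w_0)\big).
\]

\emph{The output.} By Lemmas~\ref{lem:basic}(c) and~\ref{lem:inner},
\[
\E D(\alg,u(\bar\xi))\le\frac{e_J^2}{32n_J^2}+\frac{2V_J}{n_J^2}+2s^2\Big(\frac1{n_J}-\frac1N\Big),
\]
which proves \eqref{eq:track}. Call the left side $\bar D$. By \eqref{eq:expand} and Cauchy--Schwarz, $\E\err(\alg)\le R_N+\sqrt{2\bar Ds^2/N}+\bar D$. Inserting \eqref{eq:track} and using $2ab\le a^2+b^2$, the last two terms total at most
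\[
C\sqrt{\frac{\kappa\Lambda}N}\frac{s^2}N+\frac{C\kappa}N\Big(\frac{s^2}N+16^{-W}\err(w_0)\Big).
\]
This proves \eqref{eq:algrisk}.
\end{proof}

\section{Empirical risk minimization without second derivatives}\label{sec:erm}

\begin{theorem}\label{thm:erm}
If $N\ge C\kappa$, then every choice of ERM satisfies
\begin{equation}\label{eq:ermlow}
\E\err(\erm)\ge R_N-C\sqrt{\frac{\kappa\log(N/\kappa)}N}\,\frac{s^2}N.
\end{equation}
If $N\ge C\kappa^2$ and $G=\mu I$, then also $\E\err(\erm)\ge s^2/(16\kappa N)$.
\end{theorem}

The ERM need not be close to $u(\bar\xi)$, because $\widehat P_N$ may have flat directions. We show that the difference between them becomes small once it is averaged over about $\kappa\log(N/\kappa)$ of the samples. By symmetry, this controls the linear term in \eqref{eq:expand}.

In this section we change coordinates by $w\mapsto G^{1/2}w$, so that both norms become the Euclidean norm, written $\|\cdot\|$. By \eqref{eq:G} each $\psi_i$ is now $2\kappa$-smooth. Lemma~\ref{lem:basic} shows that $u$ is $1$-Lipschitz and that
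\begin{equation}\label{eq:noise}
\E\|\eps_i(u(z))-\eps_i(u(z'))\|^2\le2\kappa\,\E\|z-z'\|^2\quad\text{whenever $(z,z')$ is independent of $\psi_i$.}
\end{equation}
For a function $\zeta$ of the sample and $S\subseteq[N]=\{1,\dots,N\}$, write $\zeta_S=\E[\zeta\mid\psi_i,\,i\in S]$. Let $\mathcal F_n$ be the $\sigma$-field generated by $\psi_1,\dots,\psi_n$.

\begin{lemma}[Test points]\label{lem:test}
Let $\zeta$ be a square-integrable, symmetric, $\R^d$-valued function of $\psi_1,\dots,\psi_N$, and let $2\le n\le N$. Put $z=\zeta_{[n]}$, $y=u(z)$ and $\tau^2=\E\|\zeta_{[n]}-\zeta_{[n-1]}\|^2$. There are an $\mathcal F_n$-measurable vector $\nu$ and scalar $\omega\ge0$ such that every minimizer $w$ of $\widehat P_N$ satisfies
\[
\Big\langle\bar\xi-z+\nu+\frac1N\sum_{i>n}\eps_i(y),\ w-y\Big\rangle\le\omega.
\]
Moreover, $\E\omega\le\kappa\tau^2$ and $\E\|\nu\|^2\le6\kappa(\tau^2+\E\|z\|^2/N)$.
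\end{lemma}

\begin{proof}
Let $y_i=u(\zeta_{[n]\setminus\{i\}})$. This point is independent of $\psi_i$, and $y_i=y$ for $i>n$. Expand around $y_i$, bounding $\psi_i(y)$ above by smoothness and $\psi_i(w)$ below by convexity:
\[
\psi_i(y)-\psi_i(w)\le\ip{\nabla\psi_i(y_i)}{y-w}+\kappa\|y-y_i\|^2.
\]
The average of the left sides is nonnegative, and $\nabla\psi_i(y_i)=\xi_i-\zeta_{[n]\setminus\{i\}}+\eps_i(y_i)$. So the stated inequality holds with
\[
\nu=\frac1N\sum_{i\le n}\big(z-\zeta_{[n]\setminus\{i\}}\big)+\frac1N\sum_{i\le n}\eps_i(y_i),\qquad\omega=\frac\kappa N\sum_{i\le n}\|y-y_i\|^2.
\]
By symmetry $\E\omega\le\kappa\tau^2$, and the first part of $\nu$ has second moment at most $\tau^2$.

For the second part, \eqref{eq:noise} and Jensen's inequality give $\E\|\eps_i(y_i)\|^2\le2\kappa\E\|z\|^2$. For distinct $i,j\le n$, let $y_{ij}=u(\zeta_{[n]\setminus\{i,j\}})$. Integrating first over $\psi_j$ shows that $\eps_i(y_{ij})$ is uncorrelated with both $\eps_j(y_j)$ and $\eps_j(y_{ij})$. The same holds with $i$ and $j$ exchanged. Therefore
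\[
\E\ip{\eps_i(y_i)}{\eps_j(y_j)}=\E\ip{\eps_i(y_i)-\eps_i(y_{ij})}{\eps_j(y_j)-\eps_j(y_{ij})}\le2\kappa\tau^2.
\]
The last step uses \eqref{eq:noise} and the fact that $\zeta_{[n]\setminus\{i\}}-\zeta_{[n]\setminus\{i,j\}}$ is a conditional expectation of $\zeta_{[n]}-\zeta_{[n]\setminus\{j\}}$. Summing over $i$ and $j$ bounds $\E\|\nu\|^2$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Write $w=\erm$. We may assume $\E\err(w)<\infty$, so that $w$ is square-integrable. Averaging $w$ over all permutations of the sample gives another minimizer, whose expected error is no larger by convexity. So we may also assume that $w$ is symmetric.

\emph{The second claim.} Apply Lemma~\ref{lem:test} with $\zeta=\bar\xi/2$ and $n=N$. Then $\tau^2=\E\|z\|^2/N=s^2/(4N^2)$ and $\ip{z+\nu}{w-y}\le\omega$. By \eqref{eq:expand},
\[
\err(w)\ge\err(y)-\omega+\ip\nu{w-y}+\tfrac12\|w-y\|^2\ge\err(y)-\omega-\tfrac12\|\nu\|^2.
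\]
When $G=\mu I$, the objective is $\kappa$-smooth in the present coordinates, so $\err(y)\ge\|z\|^2/(2\kappa)$ by \eqref{eq:coco}. Thus $\E\err(w)\ge s^2/(8\kappa N)-C\kappa s^2/N^2$, which proves the claim.

\emph{The first claim.} Put
\[
\Delta=w-u(\bar\xi),\qquad\Delta_n=\Delta_{[n]},\qquad a_n=\E\|\Delta_n\|^2,\qquad a_n'=a_{n+1}-a_n=\E\|\Delta_{n+1}-\Delta_n\|^2.
\]
Symmetry has two consequences. First, integrating $\psi_1$ out of $\Delta_{n+1}-\Delta_n$ gives a variable distributed as $\Delta_n-\Delta_{n-1}$, so $a_{n-1}'\le a_n'$. Second, $\E\ip{\xi_i}\Delta$ does not depend on $i$. Hence, for every $i$ and every $n\ge N/2$,
\begin{equation}\label{eq:sym}
|\E\ip{\xi_i}\Delta|=\Big|\E\Big\langle\frac1n\sum_{j\le n}\xi_j,\Delta_n\Big\rangle\Big|\le\sqrt{2s^2a_n/N}.
\end{equation}

Let $\ell$ be an integer with $\kappa\le\ell\le N/2$, to be chosen below, and let $N-\ell\le n<N$. Define $e\ge0$ by
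\[
e^2=\frac{\ell s^2}{N^2}+\kappa a_n'+\frac\ell Na_n.
\]
Apply Lemma~\ref{lem:test} with $\zeta=\bar\xi-\Delta/2$. Then $\tau^2\le2s^2/N^2+a_n'$ and $\E\|z\|^2\le2s^2/N+a_n$. Set $X=\frac1N\sum_{i>n}\xi_i$ and $Y=\frac1N\sum_{i>n}\eps_i(y)$. Since $\bar\xi-z=\Delta_n/2+X$, the lemma gives
\begin{equation}\label{eq:key}
\ip g\Delta\le\ip g{y-u(\bar\xi)}+\omega,\qquad\text{where }g=\tfrac12\Delta_n+X+\nu+Y.
\end{equation}
Each of $\E\omega$, $\E\|\nu\|^2$, $\E\|X\|^2$ and $\E\|Y\|^2$ is at most $Ce^2$; for the last, \eqref{eq:noise} gives $\E\|Y\|^2\le2\kappa\ell\,\E\|z\|^2/N^2$. Also $\|y-u(\bar\xi)\|\le\frac12\|\Delta_n\|+\|X\|$. So the right side of \eqref{eq:key} has mean at most $(\frac12\sqrt{a_n}+Ce)^2+Ce^2$.

On the left side, $\E\ip{\Delta_n}\Delta=a_n$. Since $\nu$ is $\mathcal F_n$-measurable, $|\E\ip\nu\Delta|=|\E\ip\nu{\Delta_n}|\le Ce\sqrt{a_n}$. By \eqref{eq:sym}, $|\E\ip X\Delta|\le\frac\ell N\sqrt{2s^2a_n/N}\le e\sqrt{a_n}$. Finally, symmetry among the last $N-n$ samples gives
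\[
|\E\ip Y\Delta|=\frac{N-n}N\,\big|\E\ip{\eps_{n+1}(y)}{\Delta_{n+1}-\Delta_n}\big|\le\frac\ell N\sqrt{2\kappa a_n'\,\E\|z\|^2}\le Ce^2.
\]
Altogether $\frac12a_n\le\frac14a_n+Ce\sqrt{a_n}+Ce^2$. Hence $a_n\le C_1e^2$ for a universal constant $C_1\ge1$.

Now take $\ell=\lceil3C_1\kappa\log(N/\kappa)\rceil$, which is at most $N/(2C_1)$ when $N\ge C\kappa$. With $b=2C_1\ell s^2/N^2$, we obtain $a_n\le b+2C_1\kappa(a_{n+1}-a_n)$. Equivalently,
\[
a_n-b\le\Big(1-\frac1{1+2C_1\kappa}\Big)(a_{n+1}-b).
\]
Iterating over $N-\ell\le n<N$ gives $a_{N-\ell}\le b+(\kappa/N)a_N$. By \eqref{eq:expand}, and \eqref{eq:sym} with $n=N-\ell$,
\[
\E\err(w)\ge R_N-\sqrt{\frac{2s^2}N}\Big(\sqrt b+\sqrt{\frac{\kappa a_N}N}\Big)+\frac{a_N}2\ge R_N-\sqrt{\frac{2s^2b}N}-\frac{\kappa s^2}{N^2}.
\]
This is \eqref{eq:ermlow}.
\end{proof}

\section{A lower bound for single-pass algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
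Let $\kappa\ge C$, $N\ge C\kappa^2$ and $q\ge1$. There is a dimension in which the following holds. For every $q$-query single-pass algorithm, there is a distribution satisfying Assumption~\ref{ass} with condition number $\kappa$, and with $\err(0)>0$, on which the output $\alg$ obeys
\[
\E\err(\alg)\ge c\sqrt{\frac{\kappa^3\log(N/\kappa^2)}N}\,\Big(\E\err(\erm)+\frac\kappa N\,\err(0)\Big).
\]
Every loss in this distribution is itself $\mu$-strongly convex, so the ERM is unique.
\end{theorem}

The variable has three blocks, $w=(x,y,t)$. In the first block the ERM locates a hidden codeword $\theta$ almost exactly. After $i\ll N$ samples, however, $\theta$ can be known only to within distance about $\sqrt{N/i}$. In the second block each sample stores its own rotated copy of $x$, scaled by about $\sqrt\kappa/N$. A single-pass algorithm loses access to the early rotations before it learns $\theta$. Its squared distance from the ERM in this block is therefore at least of order $\delta^2\approx(\kappa/N^2)\sum_iN/i$.

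A small bump, invisible from farther away than $2\delta$, moves the third coordinate of the ERM by about $\delta$ in a secret direction. A rare sample makes that direction better by a margin of order $\delta$. The ERM has error $O(1/\kappa)$, so the ratio is at least of order $\kappa\delta$.

\subsection{The construction}

Norms in this section are Euclidean, and $d$ denotes the dimension of the first block. Set
\[
k=\kappa/6,\qquad r=\sqrt N/k,\qquad T=N^4,\qquad\delta=10^{-3}\sqrt{k\log r/N}.
\]
By hypothesis, $k$ and $r$ exceed any constant we need. Also $\delta^2\le kr^2/N=1/k$. We take $d$ large in terms of $\kappa$, $N$ and $q$. The notation $o(1)$ refers to $d\to\infty$ and is uniform over algorithms.

Let $\mathcal C$ be a maximal set of points on the sphere of radius $r$ in $\R^d$ with pairwise distances at least $4$. Let $\mathcal K$ be its convex hull. By maximality, every point of the sphere is within $4$ of $\mathcal C$, which implies $0\in\mathcal K$. Moreover, the balls of radius $5$ around $\mathcal C$ cover the shell $r-1\le\|x\|\le r$. So for large $d$,
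\begin{equation}\label{eq:code}
|\mathcal C|\ge\tfrac12(r/5)^d.
\end{equation}

The blocks are $x\in\R^d$, $y=(y_1,\dots,y_T)\in(\R^d)^T$ and $t\in\R$. An instance is specified by a codeword $\theta\in\mathcal C$, a sign $b\in\{\pm1\}$, and orthogonal $d\times d$ matrices $U_1,\dots,U_T$. Put
\[
\gamma_n=1+\frac n{n+k},\qquad\lambda=\frac{\sqrt k}{N+k}\cdot\frac{3+k}{\gamma_N+k}\ \ge\ \frac{\sqrt k}{2N}.
\]
For $S\subseteq[T]$, define $y^S$ by $y^S_a=\lambda U_a\theta$ if $a\in S$ and $y^S_a=0$ otherwise. Let $\mathcal Y=\{y^S:|S|=N\}$.

\begin{lemma}\label{lem:bump}
There is a function $\chi$ with values in $[0,1]$ that equals $1$ where $\dist(y,\mathcal Y)\le\delta$ and $0$ where $\dist(y,\mathcal Y)\ge2\delta$. Its gradient is bounded by $C/\delta$ and is $C/\delta^2$-Lipschitz.
\end{lemma}

\begin{proof}
We use the regularization of \citet{lasry}. With the convex function $F(y)=\max_{p\in\mathcal Y}\{\ip py-\frac12\|p\|^2\}$, set
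\[
\phi(y)=\sup_{y'}\Big\{\tfrac12\dist(y',\mathcal Y)^2-\|y-y'\|^2\Big\}=\|y\|^2-\inf_{y'}\Big\{F(y')+\tfrac12\|y'-2y\|^2\Big\}.
\]
The first expression gives $\frac12\dist(y,\mathcal Y)^2\le\phi(y)\le\dist(y,\mathcal Y)^2$. The infimum is the Moreau envelope of $F$ evaluated at $2y$, and the envelope has a $1$-Lipschitz gradient. So $\nabla\phi$ is $6$-Lipschitz, and since $\phi\ge0$ we have $\|\nabla\phi\|^2\le12\phi$.

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and take $\chi=\chi_0(\phi/\delta^2)$. The bounds follow from the chain rule, since $\|\nabla\phi\|\le5\delta$ wherever $\phi\le2\delta^2$.
\end{proof}

By Lemma~\ref{lem:bump}, there is a universal $c_0\in(0,1]$ for which the \emph{bump} $c_0\delta^2\sin(t/\delta)\chi(y)$ has a $\frac12$-Lipschitz gradient. Set $t_0=c_0\delta/2$.

A sample consists of three independent parts: a uniformly random \emph{type} $a\in[T]$, a vector $g\sim\mathcal N(0,\frac NdI)$, and a bit $\beta$ that equals $1$ with probability $1/N$. Its loss is
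\begin{align*}
\psi(w)={}&\tfrac12\|w\|^2-\ip{3\theta+g}x+\tfrac k2\dist(x,\mathcal K)^2+\tfrac12\|\sqrt k\,y_a-U_ax\|^2\\
&+\tfrac k2(|t|-t_0)_+^2-N\beta bt-b\,c_0\delta^2\sin(t/\delta)\chi(y).
\end{align*}
This function is $\frac12$-strongly convex and $3k$-smooth. So Assumption~\ref{ass} holds with condition number $6k=\kappa$.

Let $P^0$ be the objective with the bump removed, and let $\err^0=P^0-\min P^0$. Then
\begin{equation}\label{eq:nobump}
|\err-\err^0|\le2c_0\delta^2.
\end{equation}
The function $P^0$ is the sum of a function of $(x,y)$ and of
\[
f(t)=\tfrac12t^2+\tfrac k2(|t|-t_0)_+^2-bt.
\]

\subsection{The error of the ERM}

\begin{lemma}\label{lem:ermgood}
On every instance, $\E\err(\erm)\le C/k$ and $0<\err(0)\le Cr^2$.
\end{lemma}

\begin{proof}
By reflecting $t$ we may take $b=1$. Let $\bar g$ be the average of the $g_i$, and let $B=\sum_i\beta_i$. Both $\|\bar g\|$ and $B$ have fourth moments bounded by a constant. Let $\mathcal A$ be the event that the $N$ types are distinct and $\|\bar g\|\le2$. For large $d$, $\Pr(\mathcal A^c)\le N^{-2}$.

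\emph{The blocks $x$ and $y$.} First omit the bump. Suppose that $n$ types occur, each with weight $1/n$. This covers the sample on $\mathcal A$, with $n=N$, and the population, with $n=T$ and $\bar g=0$. Minimizing over $y$ gives $y_a=\frac{\sqrt k}{n+k}U_ax$ for the types that occur, and $y_a=0$ for the others. What remains is
\[
\tfrac{\gamma_n}2\|x\|^2-\ip{3\theta+\bar g}x+\tfrac k2\dist(x,\mathcal K)^2.
\]
For every $\theta'\in\mathcal C$,
\[
\ip{(3-\gamma_n)\theta+\bar g}{\theta'-\theta}\le-\tfrac12\|\theta'-\theta\|^2+2\|\theta'-\theta\|\le0.
\]
So $(3-\gamma_n)\theta+\bar g$ lies in the normal cone of $\mathcal K$ at $\theta$. The point
\[
x=\theta+\frac{(3-\gamma_n)\theta+\bar g}{\gamma_n+k}=\frac{(3+k)\theta+\bar g}{\gamma_n+k}
\]
therefore projects onto $\theta$, and the gradient vanishes there. Call the resulting solutions $(\hat x,\hat y)$ for the sample and $(x^0,y^0)$ for the population.

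Since $|\gamma_T-\gamma_N|\le k/N$, we have $\|\hat x-x^0\|\le2/k+2r/N\le4/k$. Both $\|\hat y\|^2$ and $\|y^0\|^2$ are at most $Ckr^2/N=C/k$. By smoothness in each block, the $(x,y)$ part of $\err^0$ at $(\hat x,\hat y)$ is at most
\[
\tfrac{3+k}2\|\hat x-x^0\|^2+\tfrac32\|\hat y-y^0\|^2\le C/k.
\]

\emph{The block $t$.} Let $S$ be the set of observed types. On $\mathcal A$ we have $\|\hat y-y^S\|^2\le4/(kN)<\delta^2$, so $\chi=1$ near $\hat y$. Hence $(\hat x,\hat y,\hat t)$ is a stationary point of $\widehat P_N$ with the bump included, provided that $\hat t$ is a stationary point of
\[
\tfrac12t^2+\tfrac k2(|t|-t_0)_+^2-Bt-c_0\delta^2\sin(t/\delta).
\]
The derivative of this function is negative at $t_0$ and positive at $t_0+(B+1)/k$. So such a $\hat t$ exists between these two points, and $(\hat x,\hat y,\hat t)$ is the ERM. The minimizer of $f$ lies in $[t_0,t_0+1/k]$, and $f$ is $(k+1)$-smooth. Thus $f(\hat t)-\min f\le(B+1)^2/k$. With \eqref{eq:nobump}, this gives $\E[\err(\erm)\mathbf 1_{\mathcal A}]\le C/k$.

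\emph{The event $\mathcal A^c$.} Since $0\in\mathcal K$, we have $3r\le\|\nabla P(0)\|\le Cr$ and $\|\nabla\widehat P_N(0)\|\le C(r+\|\bar g\|+B)$. By strong convexity and smoothness, $0<\err(0)\le Cr^2$ and $\err(\erm)\le Ck(r+\|\bar g\|+B)^2$. By Cauchy--Schwarz, $\mathcal A^c$ contributes at most $Ckr^2/N=C/k$ to the expected error.
\end{proof}

\subsection{The error of a single pass}

Draw $\theta$, $b$ and the matrices $U_a$ independently and uniformly, using Haar measure for the matrices. In the \emph{reference run}, the algorithm is answered with the bump and the term $N\beta bt$ omitted. This run does not depend on $b$ or on the bits $\beta_i$.

In the reference run, a query $(x,y,t)$ to sample $i$ can be answered from $a_i$, $3\theta+g_i$, $U_{a_i}x$ and $U_{a_i}^\top y_{a_i}$. We regard all four as revealed. Let $V_a$ be the span of the vectors $x$ and $U_a^\top y_a$ over the queries made so far to samples of type $a$. The revealed products amount to the restriction of $U_a$ to $V_a$. If the types are distinct, then $\dim V_a\le2q$.

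\begin{lemma}\label{lem:list}
Condition on distinct types $a_1,\dots,a_N$. With probability $1-o(1)$, at the end of the reference run,
\[
\sum_{i=1}^N\dist(\theta,V_{a_i})^2\ge\frac{N\log r}{150^2}.
\]
\end{lemma}

\begin{proof}
Fix $i$ with $k^2/9\le i\le N/450^2$. Put $v=\sqrt{N/(9i)}\in[150,r]$ and $\tau=v/50\ge3$. Let $\bar g_i$ be the average of $g_1,\dots,g_i$. Condition on the matrices, the algorithm's randomness, and the residuals $g_j-\bar g_i$ for $j\le i$. These are independent of $(\theta,\bar g_i)$. The space $V_{a_i}$ does not change after sample $i$, so it is now a function of
\[
Q=\theta+\bar g_i/3,\qquad Q\mid\theta\sim\mathcal N\big(\theta,\tfrac{v^2}dI\big).
\]

We count the codewords within distance $\tau$ of a subspace $V$ of dimension at most $2q$. The ball of radius $r$ in $V$ is covered by $(3r)^{2q}$ unit balls. By comparing volumes, a ball of radius $\tau+1$ contains at most $((\tau+3)/2)^d\le\tau^d$ codewords. So the count is at most $(3r)^{2q}\tau^d$.

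With probability $1-o(1)$ we have $\|Q\|\le3r$. The ball of radius $3r$ has volume at most $(18\pi er^2/d)^{d/2}$, and the density of $Q$ given $\theta$ is at most $(2\pi v^2/d)^{-d/2}$. The product of these is at most $(5r/v)^d$. Integrating over $Q$, summing over the codewords near $V_{a_i}$, and using \eqref{eq:code},
\[
\Pr\big(\dist(\theta,V_{a_i})\le\tau\big)\le o(1)+\frac{(3r)^{2q}\tau^d}{|\mathcal C|}\Big(\frac{5r}v\Big)^d\le o(1)+2(3r)^{2q}2^{-d}=o(1).
\]
Take a union bound over $i$. We have $\tau^2=N/(150^2i)$, and the sum of $1/i$ over our range is at least $2\log(r/150)-1\ge\log r$.
\end{proof}

\begin{lemma}\label{lem:far}
Condition on distinct types. With probability $1-o(1)$, every query $(x,y,t)$ of the reference run satisfies $\dist(y,\mathcal Y)>2\delta$.
\end{lemma}

\begin{proof}
Fix the index of a query and any $a\in[T]$. Condition on $\theta$, all the $g_i$, the algorithm's randomness, and everything revealed before this query. The query point is then determined. By invariance of Haar measure and induction on the queries, $U_a$ is uniform among the orthogonal matrices with the revealed restriction to the current space $V_a$.

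Write $\theta=\theta_\parallel+\theta_\perp$, with $\theta_\parallel\in V_a$ and $\theta_\perp\perp V_a$. The vector $y_a-\lambda U_a\theta_\parallel$ is fixed. The vector $U_a\theta_\perp$ is uniform on the sphere of radius $\|\theta_\perp\|$ in a subspace of dimension at least $d-2q$. If both are nonzero, the squared cosine of the angle between them has mean at most $1/(d-2q)$. By Markov's inequality, except with probability $2/(d-2q)$,
\begin{equation}\label{eq:block}
\|y_a-\lambda U_a\theta\|^2\ge\tfrac12\lambda^2\dist(\theta,V_a)^2.
\end{equation}
A union bound gives \eqref{eq:block} for all queries and all $a$, with probability $1-o(1)$. The spaces $V_a$ only grow, so we may replace them by their final values.

Let $|S|=N$. An unobserved type has $\dist(\theta,V_a)=r$, which is the largest possible value. So $\sum_{a\in S}\dist(\theta,V_a)^2$ is smallest when $S$ is the set of observed types. By Lemma~\ref{lem:list},
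\[
\|y-y^S\|^2\ge\frac{\lambda^2}2\cdot\frac{N\log r}{150^2}\ge\frac{k\log r}{180000\,N}>4\delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Couple the actual run with the reference run. Suppose that every $\beta_i$ is zero and that every reference query has $\dist(y,\mathcal Y)>2\delta$. The bump vanishes near each such query, so by induction the two runs coincide.

The sign $b$, the bits $\beta_i$ and the reference run are independent. By Lemma~\ref{lem:far}, the last coordinate $t$ of the actual output satisfies $bt\le0$ with probability at least
\[
\tfrac12(1-1/N)^N\big(1-N^{-2}-o(1)\big)\ge\tfrac18.
\]
On that event $f(t)\ge0$, whereas $f(bt_0)=t_0^2/2-t_0$. By \eqref{eq:nobump}, the error is then at least $t_0-t_0^2/2-2c_0\delta^2\ge t_0/2$.

Hence some instance has $\E\err(\alg)\ge t_0/16\ge c\delta$. On the same instance, Lemma~\ref{lem:ermgood} gives $\E\err(\erm)+(\kappa/N)\err(0)\le C/k$. The quotient is at least $ck\delta\ge c\sqrt{\kappa^3\log(N/\kappa^2)/N}$.
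\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bach and Moulines(2011)]{bach} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NIPS}, 2011.
\bibitem[Chen et~al.(2026)]{chen} Q.~Chen, S.~Ding, and C.~Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
\bibitem[Duchi and Ruan(2021)]{duchi} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Feldman(2016)]{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NIPS}, 2016.
\bibitem[Feldman and Vondr\'ak(2018)]{feldmanvondrak} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem[Frostig et~al.(2015)]{frostig} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015. arXiv:1412.6606.
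\bibitem[Gadat and Panloup(2023)]{gadat} S.~Gadat and F.~Panloup. Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm. \emph{Stochastic Processes and their Applications}, 156, 2023.
\bibitem[Jain et~al.(2018)]{jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. \emph{COLT}, 2018.
\bibitem[Jiang and Pananjady(2026)]{jiang} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem[Johnson and Zhang(2013)]{johnson} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem[Khamaru(2024)]{khamaru} K.~Khamaru. Stochastic optimization with constraints: a non-asymptotic instance-dependent analysis. arXiv preprint, 2024.
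\bibitem[Lasry and Lions(1986)]{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.
\bibitem[Li et~al.(2022)]{li} C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022. arXiv:2008.12690.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nguyen et~al.(2017)]{nguyen} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Polyak and Juditsky(1992)]{polyak} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.
\bibitem[Schliserman et~al.(2024)]{schliserman} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
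\bibitem[Shannon(1949)]{shannon} C.~E. Shannon. Communication in the presence of noise. \emph{Proceedings of the IRE}, 37, 1949.
\bibitem[Sheshukova et~al.(2024)]{sheshukova} M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. arXiv:2410.05106, 2024.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proofs of Corollaries~\ref{cor:main}, \ref{cor:alpha} and~\ref{cor:opt}}

For any $G$ satisfying \eqref{eq:G}, Theorems~\ref{thm:alg} and~\ref{thm:erm} together give
\begin{equation}\label{eq:additive}
\E\err(\alg)\le\min\{R_N,\E\err(\erm)\}+C\sqrt{\frac{\kappa\Lambda}N}\,\frac{s^2}N+e^{-W}\err(w_0).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
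Take $G=\mu I$ in \eqref{eq:additive}. The second claim of Theorem~\ref{thm:erm} gives $s^2/N\le16\kappa\,\E\err(\erm)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
We have $D(x,y)\ge\|x-y\|_H^2/(2\alpha)$. So $G=\frac12(\mu I+H/\alpha)$ satisfies \eqref{eq:G}, and $s^2\le4\alpha\sigma^2$. The proof of Lemma~\ref{lem:basic}(a), with $H/\alpha$ in place of $G$, gives
\[
\|u(z)-w_*\|_H\le\alpha\|z\|_{H^{-1}},\qquad\err(u(z))\le\tfrac\alpha2\|z\|_{H^{-1}}^2.
\]
Thus $R_N\le\alpha\sigma^2/N$, and the first claim follows from \eqref{eq:additive}.

For the second claim, let $0<t\le1$ and $u'=u((1+t)z)$. The quantity $D(w,u(z))$ is the suboptimality of $w$ for $P+\ip z\cdot$. Therefore
\begin{align*}
\err(w)+\ip zw&\le\err(u')+\ip z{u'}+D(w,u(z)),\\
\err(w)+(1+t)\ip zw&\ge\err(u')+(1+t)\ip z{u'}.
\end{align*}
Subtracting the second line from $1+t$ times the first gives
\begin{equation}\label{eq:shift}
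\err(w)\le\err(u((1+t)z))+2D(w,u(z))/t.
\end{equation}
Next, let $a=\|u(z)-w_*\|_H$. By \eqref{eq:sc},
\[
\err(u(z))\le a\|z\|_{H^{-1}}-\frac{a^2}{2(1+Ma)^2}\le\tfrac12(1+Ma)^2\|z\|_{H^{-1}}^2\le\tfrac12\big(1+\alpha M\|z\|_{H^{-1}}\big)^2\|z\|_{H^{-1}}^2.
\]
Expanding the fourth moment gives $\E\|\bar\xi\|_{H^{-1}}^4\le(3+C_4/N)(2\sigma^2/N)^2$. By Minkowski's inequality,
\[
\E\err(u((1+t)\bar\xi))\le(1+t)^2\Big(1+\frac{C\alpha M\sigma}{\sqrt N}\Big)^2\frac{\sigma^2}N.
\]
Apply \eqref{eq:shift} with $w=\alg$, $z=\bar\xi$ and $t=\sqrt{K/N}\ge\sqrt{\kappa/N}$. By \eqref{eq:track}, its last term has mean at most $Ct\sigma^2/N+e^{-W}\err(w_0)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The upper bound is Corollary~\ref{cor:main} with $W=\lceil p\log N\rceil$. Its hypothesis holds because $\kappa\le N^{2/5}$ and $N$ is large in terms of $p$.

For the lower bound, suppose an algorithm achieves $\Gamma\ge1$, and start it at $w_0=0$. Its expected error is at most $\Gamma\big(\E\err(\erm)+(\kappa/N)\err(0)\big)$ on every problem. Theorem~\ref{thm:lower} then gives $\Gamma\ge c\sqrt{\kappa^3\log(N/\kappa^2)/N}$. Finally, $\log(N/\kappa^2)\ge\frac15\log N$ when $N\ge\kappa^{5/2}$.
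\end{proof}

\end{document}
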